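# A projection neural network with 2d+1 neurons for convex programs with any number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection neural network can solve $\ell_1$-regularized logistic regression without auxiliary variables. For the support vector machine, and for convex programming in general, the known exact networks of comparable cost need either one extra neuron per sample or constraint, or activation functions of unbounded slope. This paper presents an autonomous, locally Lipschitz network with $2d+1$ neurons that solves a smooth convex program in $d$ variables exactly, however many constraints or piecewise linear loss terms it has. The network has no parameter to tune, and its right-hand side costs about two gradient evaluations. A Lyapunov argument shows that, whenever multipliers exist and the solution set is bounded, every trajectory is bounded and its output converges to a solution. A piecewise linear version solves every solvable linear program at an exponential rate. The number of neurons is optimal up to an additive constant: a network with locally Lipschitz units that solves the primal support vector machine on $n$ samples, using $k<\min\{n,d\}$ products with the data matrix, needs at least $d+\min\{n,d\}-2k$ neurons.

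**Index Terms:** projection neural network, convex programming, support vector machine, Lyapunov, global convergence, lower bound.

## I. Introduction

Many problems in learning and optimization have the form

$$\min_{w\in\mathbb R^d}F(w),\qquad F(w)=\sup_{u\in\Omega}L(w,u),\qquad L(w,u)=f(w)+u^Tg(w),\tag{1}$$

where $f:\mathbb R^d\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R^n$ are smooth and $\Omega\subseteq\mathbb R^n$ is a polyhedron. The choice $g(w)=w$, $\Omega=[-\lambda,\lambda]^d$ gives $\ell_1$ regularization. If the rows of $A$ are samples multiplied by their labels, then $g(w)=\mathbf 1-Aw$, $\Omega=[0,1]^n$ gives the hinge loss of the support vector machine (SVM). The choice $\Omega=\mathbb R^n_+$ gives the general convex program with constraints $g(w)\le0$. Often $n$ is much larger than $d$.

The size of a recurrent network for (1) is measured by its number of *neurons*, meaning state variables or integrators. Several approaches use only $d$ neurons. The penalty circuits of Tank and Hopfield [2] and Kennedy and Chua [3] are Lipschitz, but their equilibria are only approximate solutions. Exactness can be recovered with discontinuous activations [4], [5], or with a smoothing parameter that tends to zero [6]. In both cases the slopes are unbounded. The safe gradient flow [7] and the minimal-selection flow [8] are exact, but evaluating their right-hand sides requires solving a quadratic program.

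Primal-dual and projection networks are exact, locally Lipschitz and cheap to evaluate [9]–[13]. However, they store the multiplier $u$, so they have at least $n$ neurons.

Mohammadi, Atashin and Tamburri [1] observed that these extra neurons can be removed for $\ell_1$-regularized logistic regression. There, stationarity gives $u=-\nabla f(w)$, which can be substituted into the projection equation. They proposed extending this construction to the primal SVM. The obstacle is that stationarity no longer determines $u$ when $n>d$. This raises the question of how many neurons an exact Lipschitz network needs if its cost is to remain that of gradient descent.

This paper answers the question up to an additive constant. The contributions are as follows.

- A locally Lipschitz network with $2d+1$ neurons solves (1) from every initial state (Theorem 8). No strict convexity, strict complementarity or independence of the constraints is needed. An explicit discretization has the same property (Theorem 13).
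- Under a standard error bound, convergence is exponential once an adaptive gain passes a threshold (Theorem 9). For linear programs, a simpler network converges exponentially from every state (Theorem 12).
- For the primal SVM, $d+\min\{n,d\}-O(1)$ neurons are necessary at the cost of gradient descent (Theorem 15). Thus the extension proposed in [1] requires auxiliary variables, but $d+1$ of them suffice for any number of samples.

The closest earlier work is that of Mangasarian [14], building on [15]. He obtains the least-norm dual solution of a linear program from a $d$-dimensional penalty problem with a suitable finite parameter, and then recovers a primal solution in a separate stage. Lemma 1 below is this representation. Multipliers are also stored implicitly in streaming algorithms [16], which run from a prescribed initial state to a prescribed accuracy. What is new here is an autonomous system that finds the representation, the parameter and the solution together, from any state and for nonlinear problems. It borrows two devices from adaptive control: a monotone adaptive gain [17] and a leakage proportional to the error [18]. Lower bounds on state dimension are known for splitting methods that combine resolvents linearly [19], [20]. The bound here concerns a fixed loss and allows nonlinear processing.

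Section II derives the network and Section III analyzes its convergence. Section IV proves the lower bound and compares the network with earlier ones. Section V concludes the paper.

## II. The Neurodynamic Model

This section develops the network for (1), followed by a simpler one for linear programs.

### A. Basic Model

Let $J(w)$ be the $n\times d$ Jacobian of $g$, and write $\nabla L(w,u)=\nabla f(w)+J(w)^Tu$. The Euclidean projection onto $\Omega$ is $P_\Omega$, and $N_\Omega(u)$ is the normal cone at $u$. The Karush–Kuhn–Tucker (KKT) conditions are

$$\nabla L(w,u)=0,\qquad g(w)\in N_\Omega(u).\tag{2}$$

For any $K>0$, the second condition is equivalent to $u=P_\Omega(u+Kg(w))$. We assume:

- **(A1)** $\nabla f$ and $J$ are locally Lipschitz, and $L(\cdot,u)$ is convex for every $u\in\Omega$.
- **(A2)** System (2) has a solution.
- **(A3)** The set $W$ of minimizers of $F$ is bounded.

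Let $F^*=\min F$. The solutions of (2) are the saddle points of $L$. They form a product $W\times U$, and

$$L(w^*,p)\le F^*\le L(w,u^*)\qquad(w^*\in W,\ u^*\in U,\ p\in\Omega,\ w\in\mathbb R^d).\tag{3}$$

For every $w^*\in W$, the multiplier set is the polyhedron

$$U=\{p\in\Omega:\ B^Tp=\theta^*\},\qquad B=[\,J(w^*)\ \ g(w^*)\,],\qquad \theta^*=\begin{pmatrix}-\nabla f(w^*)\\ F^*-f(w^*)\end{pmatrix}.\tag{4}$$

Since $B$ has only $d+1$ columns, some multiplier has a short description.

**Lemma 1** (cf. [14], [15])**.** *For each $w^*\in W$ there is $z\in\mathbb R^d$ such that $P_\Omega(J(w^*)z+\beta g(w^*))\in U$ for all sufficiently large $\beta$.*

*Proof.* Let $u^*$ be the point of least norm in $U$. The multiplier rule for the linear constraints (4) gives $z$ and $\beta_0$ with $J(w^*)z+\beta_0g(w^*)-u^*\in N_\Omega(u^*)$. Since $g(w^*)\in N_\Omega(u^*)$, the inclusion persists when $\beta_0$ is increased. ∎

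The network therefore stores $z$ and a gain in place of $u$. Its state is $x=(w,z,s)\in\mathbb R^{2d+1}$, from which it computes the static signals

$$\begin{aligned}
\kappa&=\exp(s), & y&=J(w)z+\kappa^2g(w), & u&=P_\Omega(y),\\
K&=\max\{\kappa^5,\|u\|^2\}, & v&=P_\Omega(u+Kg(w)), & a&=\nabla L(w,u),
\end{aligned}$$

and the residual $r=(\|a\|^2+\|v-u\|^2)^{1/2}$. The dynamic equation is

$$\boxed{\ \dot w=-\frac{\nabla L(w,v)}{K},\qquad \dot z=-a-\frac{\|a\|}{\kappa}\,z,\qquad \dot s=\frac{r^2}{K^2}.\ }\tag{5}$$

The first equation descends an augmented Lagrangian. The second adjusts the encoded multiplier, with a leakage that keeps $z$ bounded and vanishes at solutions. The third raises the gain while (2) is violated. The exponents are chosen to separate the scales $1\ll\kappa\ll\kappa^2\ll\sqrt K$.

The right-hand side is locally Lipschitz, and it vanishes exactly when $r=0$, that is, when $(w,u)$ satisfies (2). By Lemma 1, every minimizer is the output $w$ of an equilibrium.

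**Remark 2.** For the SVM, (5) uses four products with the data: $Aw$, $Az$, $A^Tu$ and $A^Tv$. Gradient descent on a smooth loss uses two. The entries of $u$ and $v$ are outputs of memoryless units, like the sigmoids in a logistic gradient. When $\Omega$ is a box, the right-hand side can be evaluated in two passes over the data with $O(d)$ working memory.

### B. Linear programs

For the problem $\min\{c^Tw:Aw\le b\}$, no gain is needed. Put $u=(Az-sb)_+$ and $\gamma=c^Tw+b^Tu$, and let

$$\dot w=-A^T(Aw-b)_+-\gamma c,\qquad \dot z=-(A^Tu+c),\qquad \dot s=\gamma.\tag{6}$$

This network is piecewise linear and globally Lipschitz. Like Xia's network [21], it is driven by infeasibility and the duality gap, but it does not store the dual vector.

## III. Convergence Analysis

The main task is to show that the gain in (5) stays finite. We begin with definitions and two geometric lemmas. Throughout, $C$ denotes a positive constant that may change from line to line.

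### A. Preliminaries

**Definition 3.** An *equilibrium* is a state at which the right-hand side vanishes. It is *stable in the sense of Lyapunov* if trajectories that start sufficiently close to it remain in any prescribed neighborhood of it.

We use Hoffman's bound [22]: the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation, and the constant depends only on the coefficient matrix. Define

$$E(w)=\tfrac12\operatorname{dist}(w,W)^2,\qquad \Phi(y)=\tfrac12\operatorname{dist}(y,U)^2-\tfrac12\operatorname{dist}(y,\Omega)^2\ge0.$$

Both functions have Lipschitz gradients, namely $\nabla E(w)=w-P_W(w)$ and

$$\nabla\Phi(y)=e(y):=P_\Omega(y)-P_U(y).$$

The function $\Phi$ is the Fenchel coupling of [23], minimized over $U$. Part (i) of the next lemma is a known Lipschitz property of polyhedral projections [24].

**Lemma 4.** *Assume (A1) and (A2), and fix $w^*$ and $B$ as in (4). There is $C$ such that, for every $y\in\mathbb R^n$, the vector $e=e(y)$ satisfies:*

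- *(i) $\|e\|\le C\|B^Te\|$, and hence $\|e\|\le C\|B\|\operatorname{dist}(P_\Omega(y),U)$;*
- *(ii) $e^Ty\ge-C\|e\|$;*
- *(iii) $\Phi(y)\le C\|e\|^2$ whenever $\|e\|\le1/C$.*

*Proof.* Write $u=P_\Omega(y)$ and $\bar u=P_U(y)$.

(i) For $\theta$ in the convex set $B^T\Omega$, let $p(\theta)$ be the projection of $y$ onto $\{p\in\Omega:B^Tp=\theta\}$. By Hoffman's bound these sets vary continuously in Hausdorff distance, so $p(\cdot)$ is continuous.

If $p(\theta)$ lies in the relative interior of a face $\mathcal F$ of $\Omega$, it is also the projection of $y$ onto $\{p\in\operatorname{aff}\mathcal F:B^Tp=\theta\}$. That projection has the form $\ell_{\mathcal F}(y)+M_{\mathcal F}\theta$, with $M_{\mathcal F}$ independent of $y$. Thus $p(\cdot)$ is a continuous selection of finitely many affine maps, and is Lipschitz with constant $\max_{\mathcal F}\|M_{\mathcal F}\|$. Now use $u=p(B^Tu)$ and $\bar u=p(B^T\bar u)$.

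(ii) Write $\bar u=p+q$, where $p$ belongs to a fixed polytope contained in $U$ and $q$ is a recession direction of $U$. Since $\bar u\pm q\in U$, we have $(y-\bar u)^Tq=0$. Since $u+q\in\Omega$, we have $(y-u)^Tq\le0$. Hence $e^Tq\ge0$. Also $e^T(y-u)\ge0$, because $\bar u\in\Omega$. Therefore

$$e^Ty=e^T(y-u)+\|e\|^2+e^Tq+e^Tp\ge-\|p\|\,\|e\|.$$

(iii) Let $u$ lie in the relative interior of the face $\mathcal F$. Disjoint polyhedra have positive distance and there are finitely many faces, so $\mathcal F$ meets $U$ when $\|e\|$ is small. Hoffman's bound then gives $p\in\mathcal F\cap U$ with $\|u-p\|\le C\|e\|$. Since $y-u$ is orthogonal to $p-u$, we get $\Phi(y)\le\frac12\|u-p\|^2$. ∎

**Lemma 5.** *There are $\delta>0$ and $H\ge1$ with the following property. If $w\in\mathbb R^d$ and $y\in\mathbb R^n$ satisfy*

$$\operatorname{dist}(w,W)\le\delta,\qquad \operatorname{dist}\big(g(w),N_\Omega(P_\Omega(y))\big)\le\delta,$$

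*then $\|e(y)\|\le H\|J(w)^Te(y)\|$.*

*Proof.* Fix $w^*\in W$, and let $C_*$ be its constant in Lemma 4(i). The polyhedron $\Omega$ has finitely many normal cones, all closed. Hence there is $\epsilon_*>0$ such that any of them within distance $2\epsilon_*$ of $g(w^*)$ contains $g(w^*)$.

Choose an open ball around $w^*$ on which $\|g(w)-g(w^*)\|\le\epsilon_*$ and $C_*\|J(w)-J(w^*)\|\le\frac12$. Suppose that $w$ is in this ball and $g(w)$ is within $\epsilon_*$ of $N_\Omega(P_\Omega(y))$. Then $P_\Omega(y)$ and $P_U(y)$ both maximize $p\mapsto g(w^*)^Tp$ over $\Omega$, so $g(w^*)^Te=0$. Lemma 4(i) gives

$$\|e\|\le C_*\|J(w^*)^Te\|\le C_*\|J(w)^Te\|+\tfrac12\|e\|.$$

Finitely many such balls cover the compact set $W$, and hence a $\delta$-neighborhood of it. Take $\delta$ below each corresponding $\epsilon_*$ and $H$ above each $2C_*$. ∎

### B. Global convergence

We first record three inequalities. Put $\Gamma=L(w,v)-F^*$. Convexity and (3) give

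$$\nabla L(w,v)^T(w-w^*)\ge\Gamma\quad(w^*\in W),\qquad\text{so}\qquad \dot E\le-\Gamma/K.\tag{7}$$

For $p\in\Omega$, the definition of $v$ gives $(u+Kg(w)-v)^T(v-p)\ge0$. Hence

$$\begin{aligned}\Gamma&\ge L(w,p)-F^*+\frac{(v-p)^T(v-u)}{K}\\ &\ge L(w,p)-F^*+\frac{\|v-u\|^2-\|u-p\|^2}{2K}.\end{aligned}\tag{8}$$

Finally, for $w$ in a fixed ball and $p\in U$,

$$\|\nabla L(w,p)\|^2\le C(1+\|p\|)\big(L(w,p)-F^*\big).\tag{9}$$

To see this, let $\Lambda=C(1+\|p\|)$ bound the norm and the Lipschitz constant of $\nabla L(\cdot,p)$ on the unit neighborhood of the ball. A gradient step of size $1/\Lambda$ lowers $L(\cdot,p)$ by at least $\|\nabla L(w,p)\|^2/(2\Lambda)$, and the value cannot fall below $F^*$.

Fix $u^*\in U$ and define

$$\Delta(w)=\max\{L(w,p):p\in\Omega,\ \|p-u^*\|\le1\}-F^*.$$

This function is finite, convex and nonnegative, and it vanishes on $W$. If $\Delta(w)=0$, then $u^*$ is a local, hence global, maximizer of $L(w,\cdot)$ on $\Omega$, so $w\in W$. By (A3), all sublevel sets of $\Delta$ are therefore bounded.

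**Lemma 6.** *Every trajectory of (5) exists for all $t\ge0$, and $w(t)$ is bounded. Moreover, $\|z(t)\|\le\max\{\|z(t_0)\|,\kappa(t)\}$ for $t\ge t_0$.*

*Proof.* The gain is nondecreasing, so $K\ge\max\{\kappa(0)^5,\|u\|^2\}$. Taking $p$ in (8) to be a maximizer in the definition of $\Delta(w)$ gives $\Gamma\ge\Delta(w)-C$. By (7), $E$ cannot increase outside a bounded set, so $w$ is bounded.

The bound on $z$ follows from

$$z^T\dot z\le\|a\|\,\|z\|\,(1-\|z\|/\kappa).$$

Finally, $\|v-u\|\le K\|g(w)\|$ and $\|a\|\le C(1+\sqrt K)$. Thus $\dot s$ is bounded, and the state cannot escape in finite time. ∎

Now consider the Lyapunov function

$$V=E(w)+2H^2\kappa^{-10}\,\Phi(y).\tag{10}$$

**Lemma 7.** *For every closed ball $\mathcal B\supseteq W$ there is $\kappa_0\ge1$ such that, on the region*

$$\mathcal D=\{(w,z,s):\ w\in\mathcal B,\ \kappa\ge\max\{\kappa_0,\|z\|\}\},$$

*we have $K=\kappa^5$ and, for almost every time spent in $\mathcal D$,*

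$$\dot V\le-\frac{r^2+\|e(y)\|^2}{8K^2}.\tag{11}$$

*Proof.* Constants in this proof depend only on the problem and on $\mathcal B$. We enlarge $\kappa_0$ finitely many times. Write $g=g(w)$, $J=J(w)$, $\bar u=P_U(y)$, $e=u-\bar u$ and $\bar a=\nabla L(w,\bar u)$, so that $J^Te=a-\bar a$.

*Step 1: sizes.* On $\mathcal D$, the norms of $y$, $u$, $\bar u$ and $a$ are at most $C\kappa^2$. Hence $K=\kappa^5$ for large $\kappa_0$. Also $r\le CK$ and $\|\nabla L(w,v)\|\le Cr$, so $\|\dot w\|+\dot s\le Cr/K$. Since $J$ is locally Lipschitz, almost everywhere

$$\dot y=J\dot z+\xi,\qquad \xi=\dot Jz+\kappa^2J\dot w+2\kappa^2\dot s\,g,\qquad \|\xi\|\le C\kappa^{-3}r.\tag{12}$$

*Step 2: the primal term.* Put $Q=\Gamma+\|e\|^2/(2K)$. By (7), and by (8) with $p=\bar u$,

$$K^2\dot E\le-KQ+\tfrac12\|e\|^2,\qquad Q\ge\big(L(w,\bar u)-F^*\big)+\frac{\|v-u\|^2}{2K}.\tag{13}$$

Both terms in the last sum are nonnegative. Using (9), and then (8) with $p=u$, we obtain

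$$\|\bar a\|^2\le C\kappa^2Q,\qquad e^Tg=L(w,u)-L(w,\bar u)\le\Gamma\le Q.\tag{14}$$

*Step 3: the dual term.* By (5) and (12),

$$\dot\Phi=-(J^Te)^Ta-\frac{\|a\|}{\kappa}\,e^TJz+e^T\xi.$$

The first term equals $\frac12(\|\bar a\|^2-\|J^Te\|^2-\|a\|^2)$. For the second, Lemma 4(ii) and (14) give

$$-e^TJz=-e^Ty+\kappa^2e^Tg\le C\|e\|+\kappa^2Q.$$

Since $\|a\|\le\min\{r,C\kappa^2\}$, it follows that

$$\dot\Phi\le-\tfrac12\|J^Te\|^2-\tfrac12\|a\|^2+C\kappa^{-1}r\|e\|+C\kappa^3Q.\tag{15}$$

*Step 4: an error bound.* We claim that

$$\|e\|^2\le H^2\|J^Te\|^2+C\kappa^4Q.\tag{16}$$

Let $w^*=P_W(w)$. Choose $\delta'\in(0,\delta]$ so that $\operatorname{dist}(w,W)\le\delta'$ implies $\|g-g(w^*)\|\le\delta/4$.

Suppose first that $\operatorname{dist}(w,W)\le\delta'$. The point $y^*=u^*+\kappa^2g(w^*)$ projects onto $u^*$, and $I-P_\Omega$ is nonexpansive. Therefore

$$\|\kappa^{-2}(y-u)-g(w^*)\|\le\kappa^{-2}\|y-y^*\|\le C/\kappa+\delta/4.$$

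The vector $\kappa^{-2}(y-u)$ lies in $N_\Omega(u)$. For large $\kappa_0$ it is within $\delta$ of $g$, and Lemma 5 gives (16).

On the rest of $\mathcal B$, the function $\Delta$ is at least some $c_1>0$. Then (8) gives $Q\ge\Gamma\ge c_1-C/\kappa\ge c_1/2$. Since $\|e\|^2\le C\kappa^4$, (16) holds again.

*Step 5: summation.* The weight $\kappa^{-10}$ is nonincreasing and $\Phi\ge0$. Combining (13), (15) and (16) gives

$$K^2\dot V\le-(K-C\kappa^4)Q-\|a\|^2-\tfrac12\|e\|^2+C\kappa^{-1}r\|e\|.$$

For large $\kappa_0$, we have $(K-C\kappa^4)Q\ge KQ/2\ge\frac14\|v-u\|^2$, and the last term is at most $\frac18(r^2+\|e\|^2)$. This proves (11). ∎

The main result follows.

**Theorem 8.** *Under (A1)–(A3), for every initial state in $\mathbb R^{2d+1}$, the trajectory of (5) is bounded and approaches the set of equilibria. The gain has a finite limit, $\operatorname{dist}(u(t),U)\to0$, and $w(t)$ converges to a minimizer of (1).*

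*Proof.* By Lemma 6, some closed ball $\mathcal B\supseteq W$ contains $w(t)$ for all $t$. Suppose that $s(t)\to\infty$. Then the trajectory eventually stays in $\mathcal D$, where (11) shows that $V+s/8$ is nonincreasing. This contradicts $V\ge0$. Hence $s$ has a finite limit, and the whole state is bounded.

Now $K$ lies between two positive constants, so $\int_0^\infty r^2\,dt<\infty$. The state has bounded velocity, so $r$ is uniformly continuous in time and tends to zero. Every limit point is therefore an equilibrium, and $(w,u)$ approaches $W\times U$.

It remains to show that $w$ has only one limit point. Since $g(w)-(v-u)/K\in N_\Omega(v)$, Lemma 5 applies at large times with $v$ in place of $y$. Put $p=P_U(v)$ and $\sigma=L(w,p)-F^*\ge0$. Lemma 5 and (9) give

$$\|v-p\|\le H\|\nabla L(w,v)-\nabla L(w,p)\|\le C(r+\sqrt\sigma).$$

The first line of (8) then yields $\Gamma\ge\sigma-Cr(r+\sqrt\sigma)\ge-Cr^2$. By (7),

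$$\frac{d}{dt}\|w-w^*\|^2\le Cr^2\qquad(w^*\in W).\tag{17}$$

As $r^2$ is integrable, $\|w(t)-w^*\|$ converges for every $w^*\in W$. Choosing $w^*$ to be a limit point of $w(t)$ completes the proof. ∎

### C. Rates of convergence

We say that the *error bound* holds if, on each bounded subset of $\mathbb R^d\times\Omega$,

$$\operatorname{dist}(w,W)\le C\varrho,\qquad \varrho=\|\nabla L(w,u)\|+\|P_\Omega(u+g(w))-u\|.\tag{18}$$

**Theorem 9.** *Assume (A1)–(A3) and (18). There is $\kappa_0$, depending only on the problem, with the following properties. Every trajectory that satisfies $\kappa\ge\max\{\kappa_0,\|z\|\}$ at some time converges exponentially to a single equilibrium. Every equilibrium with $\kappa>\max\{\kappa_0,\|z\|\}$ is stable in the sense of Lyapunov.*

*Proof.* Apply Lemma 7 to a ball containing $W$ in its interior. By Lemma 6 and Theorem 8, a trajectory as in the statement eventually stays in a compact subset of $\mathcal D$.

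For $u\in\Omega$, the quantity $\|P_\Omega(u+Kg)-u\|$ is nondecreasing in $K$, so $\varrho\le2r$. Put $\rho^2=r^2+\|e\|^2$. On any compact subset of $\mathcal D$, (18), Lemma 4(iii) and (11) give

$$V\le C\rho^2,\qquad \dot V\le-\rho^2/C,\qquad \|\dot x\|\le C\rho.\tag{19}$$

Thus $V$ decays exponentially. While $V>0$ we also have $\|\dot x\|\le-C\frac{d}{dt}\sqrt V$, and the state is at rest once $V=0$. The length traveled after time $t$ is therefore at most $C\sqrt{V(t)}$, which proves the first claim.

For the second, apply the same length bound in a small closed ball around the equilibrium. Since $V$ is continuous and vanishes at the center, trajectories starting close enough to it cannot reach the boundary. ∎

**Remark 10.** The bound (18) holds if $g$ is affine and $f(w)=\ell(Xw)+c^Tw$, where $\ell$ is smooth and strongly convex on bounded sets. This covers the SVM, convex quadratic programs, and logistic regression with polyhedral penalties or constraints.

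The argument is that of Luo and Tseng [25]. Let $(w^*,u^*)$ be a KKT pair at distance $D$ from $(w,u)$. Adding the projection inequalities at the two pairs gives $\|X(w-w^*)\|^2\le C\varrho D$. In particular, $Xw^*$ is constant on $W$. So $W\times U$ is the zero set of the piecewise affine map

$$(w,u)\mapsto\big(X(w-w^*),\ \nabla f(w^*)+J^Tu,\ P_\Omega(u+g(w))-u\big).$$

On bounded sets, the distance to the zero set of such a map is at most a constant times its norm [26]. For the nearest KKT pair this gives $D\le C(\varrho+\sqrt{\varrho D})$, and hence $D\le C\varrho$.

The threshold $\kappa_0$ depends on Hoffman constants. For bounded $\Omega$ there is also a guarantee that involves neither these constants nor the dimensions. By rescaling $g$, we may assume that $\Omega$ lies in the unit ball.

**Theorem 11.** *Assume (A1)–(A3), let $\Omega$ lie in the unit ball, and let $s(0)=0$. Let $D$ bound the distance to $W$ from $w(0)$ and from every point of $\{F\le F^*+2\}$. Put*

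$$G^2=4+\max\{\|\nabla L(w,p)\|^2:\operatorname{dist}(w,W)\le D,\ p\in\Omega\},\qquad S=1+10G^2T.$$

*Then the average $\bar w_T$ of $w(t)$ over $[0,T]$ satisfies*

$$F(\bar w_T)-F^*\le\frac{D^2\sqrt S}{2T}+\sqrt{\frac{\log S}{T}}.$$

*Proof.* Here $K=\exp(5s)\ge1$. Taking $p$ in (8) to maximize $L(w,\cdot)$ gives

$$\Gamma\ge F(w)-F^*-2\min\{1,r/K\}.$$

By (7), $\operatorname{dist}(w(t),W)\le D$ for all $t$, so $r\le G$. Since $\frac{d}{dt}K^2=10r^2$, we get $K(T)^2\le S$ and $10s(T)\le\log S$.

Moreover, $F(w)-F^*\le-K\dot E+2\sqrt{\dot s}$. Integration by parts and the Cauchy–Schwarz inequality give

$$\int_0^T(F(w)-F^*)\,dt\le\tfrac12D^2K(T)+2\sqrt{T\,s(T)}.$$

The claim follows from convexity of $F$. ∎

For linear programs, neither a threshold nor (A3) is needed.

**Theorem 12.** *If the linear program has a solution, every trajectory of (6) converges exponentially to an equilibrium. At every equilibrium, $w$ is primal optimal and $u$ is dual optimal, and every equilibrium is stable in the sense of Lyapunov.*

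*Proof.* Take $\Omega=\mathbb R^n_+$, and put

$$V=E(w)+\Phi(Az-sb),\qquad \rho^2=\|(Aw-b)_+\|^2+\|A^Tu+c\|^2+\gamma^2.$$

Every $w^*\in W$ satisfies $Aw^*\le b$. Every $\bar u\in U$ satisfies $A^T\bar u=-c$ and $b^T\bar u=-F^*$. Therefore

$$\dot E\le-\|(Aw-b)_+\|^2-\gamma(c^Tw-F^*),\qquad \dot\Phi=-\|A^Tu+c\|^2-\gamma(b^Tu+F^*).$$

Adding these gives $\dot V\le-\rho^2$. In particular, $\rho=0$ at every equilibrium, which means optimality.

Hoffman's bound gives $\operatorname{dist}((w,u),W\times U)\le C\rho$. By Lemma 4(i) and (iii), $\min\{V,1\}\le C\rho^2$, and hence $V\le C(1+V(0))\rho^2$. Also $\|\dot x\|\le C\rho$. These are the inequalities (19), and the proof ends as in Theorem 9. ∎

### D. Discrete-time model

Let $\dot x$ denote the right-hand side of (5), and consider the iteration

$$x^+=x+\eta\dot x,\qquad \eta=\big(1+\kappa+\|a\|/\kappa+\|\nabla L(w,v)\|^2\big)^{-1}.\tag{20}$$

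**Theorem 13.** *Under (A1)–(A3), the conclusions of Theorem 8 hold for (20).*

*Proof.* By (7),

$$E^+\le E-\frac{\eta}{K}\Big(\Gamma-\frac1{2K}\Big),$$

and each step in $w$ has length at most $1/K\le\kappa(0)^{-5}$. As in Lemma 6, the iterates $w$ stay in a ball $\mathcal B$. Since $\eta\|a\|/\kappa\le1$, we also have $\|z^+\|\le\max\{\|z\|,\kappa\}$.

On $\mathcal D$, write

$$y^+-y=J(z^+-z)+(J^+-J)z^++\kappa^2(g^+-g)+\big((\kappa^+)^2-\kappa^2\big)g^+.$$

This equals $\eta(J\dot z+\xi)$ with $\|\xi\|\le C\kappa^{-3}r$, which is the only property of $\xi$ used in Lemma 7. Also $\|y^+-y\|\le C\eta r$ and $\|w^+-w\|\le C\eta r/K$. Since $E$ and $\Phi$ have Lipschitz gradients, the proof of Lemma 7 gives

$$K^2(V^+-V)\le-\tfrac18\eta r^2+C\eta^2r^2.$$

As $\eta\le1/\kappa$, the sequence $V+s/16$ is nonincreasing on $\mathcal D$ for large $\kappa_0$. Hence $s$, and with it the whole state, is bounded. Then $\eta$ is bounded away from zero and $\sum r^2<\infty$. Inequality (17) becomes $\|w^+-w^*\|^2\le\|w-w^*\|^2+Cr^2$, and convergence follows as before. ∎

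## IV. Lower Bound and Comparison

This section shows that the number of neurons in (5) cannot be reduced by more than a constant. Fix $n$, $d$ and $\lambda>0$, and consider the SVM

$$\min_{w\in\mathbb R^d}\ \lambda R(w)+\sum_{i=1}^n\max\{0,1-(Aw)_i\},\tag{21}$$

with $R(w)=\frac12\|w\|^2$ or $R(w)=\|w\|_1$. Both problems have the form (1) and satisfy (A1)–(A3).

### A. Lower bound

**Definition 14.** A *$k$-product network with $N$ neurons* has a state $x\in\mathbb R^N$ and accesses $A$ only through $k$ successive queries per evaluation.

- The query $q_l$ is a locally Lipschitz function of $x$ and the earlier answers.
- Each index $l$ has a fixed type. A *right* query has answer $\tau_l=Aq_l$, and a *left* query has answer $\tau_l=A^Tq_l$.
- The velocity and the output are arbitrary functions of $(x,\tau_1,\dots,\tau_k)$.

The network is *exact* if, for every $A$, it has an equilibrium and the output of every equilibrium solves (21). It is *primal* if its output is a locally Lipschitz function of $x$ alone.

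No convergence is required in this definition, and it applies equally to fixed-point iterations.

**Theorem 15.** *Let $m=\min\{n,d\}$ and $k<m$. An exact $k$-product network has*

$$N\ge d+m-2k$$

*in each of the following cases:*

- *(a) $R(w)=\frac12\|w\|^2$ and the network is primal;*
- *(b) $R(w)=\|w\|_1$ and $n\ge d$.*

*Proof.* By setting surplus rows of $A$ to zero, we may assume that $n=m\le d$. Let $\mathcal O$ be a small open neighborhood of $(1+\lambda)[\,I_m\ 0\,]$. For $A\in\mathcal O$, define

$$\text{(a)}\ \ u=\lambda(AA^T)^{-1}\mathbf 1,\ \ w=A^Tu/\lambda;\qquad\quad \text{(b)}\ \ u=\lambda A^{-T}\mathbf 1,\ \ w=A^{-1}\mathbf 1>0.$$

In both cases $R$ is differentiable at $w$, and

$$Aw=\mathbf 1,\qquad A^Tu=h:=\lambda\nabla R(w)\ne0,\qquad u\in(0,1)^m.$$

Hence $w$ solves (21). It is the only solution: in (a) by strict convexity, and in (b) because the interior multiplier forces $Aw=\mathbf 1$.

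Let $x$ be an equilibrium for $A$, so that its output is $w$. In (a), $h$ is $\lambda$ times the output, and in (b), $h=\lambda\mathbf 1$. In either case $h=h(x)$ for a locally Lipschitz function that does not depend on $A$.

*Step 1: the right answers span $\mathbf 1$, and the left answers span $h(x)$.* We use a resisting-oracle argument in the manner of [27]. If a matrix $A'$ gives the same answers at $x$, then $x$ is an equilibrium for $A'$, so $w$ solves (21) for $A'$. Since $k<m$, there is a unit vector $\zeta\in\mathbb R^m$ orthogonal to all left queries and all right answers.

Let $\omega$ be orthogonal to all right queries. For small $\epsilon>0$, the matrix $A'=A+\epsilon\zeta\omega^T$ lies in $\mathcal O$ and gives the same answers. Thus $A'w=\mathbf 1$, so $\omega^Tw=0$. Therefore $w$ is in the span of the right queries, and $\mathbf 1=Aw$ is in the span of their answers.

Next let $\alpha$ be orthogonal to all left queries, with $\alpha^T\zeta=1$. The matrix $A'=(I-\alpha\zeta^T)A$ gives the same answers. Optimality of $w$ for $A'$ yields $u'$ with $A'^Tu'=h=A^Tu$. Since $A^T$ is injective, $u=(I-\zeta\alpha^T)u'$, and so $\alpha^Tu=0$. Such vectors $\alpha$ span the orthogonal complement of the left queries. Therefore $u$ is in the span of the left queries, and $h$ is in the span of their answers.

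*Step 2: recording these relations.* Let $i$ be the first index at which the right answers span $\mathbf 1$, and $j$ the first at which the left answers span $h(x)$. There is $\mu\in\mathbb R^k$ with

$$\sum_{l\le i,\ l\text{ right}}\mu_l\tau_l=\mathbf 1,\qquad \sum_{l\le j,\ l\text{ left}}\mu_l\tau_l=h(x),\qquad \mu_i\mu_j\ne0.\tag{22}$$

By minimality, neither $q_i$ nor $q_j$ lies in the span of the earlier queries of its type. Let $\Sigma_{ij}$ be the set of all triples $(x,\mu,A)$ with these properties. Every $A\in\mathcal O$ occurs in one of these finitely many sets.

Fix a base point of $\Sigma_{ij}$. At that point, let $\omega\ne0$ and $\nu\ne0$ be the components of $q_i$ and $q_j$ orthogonal to the earlier queries of their respective types. Define

$$\mathcal S=\{\alpha\omega^T+\nu\beta^T:\ \alpha\perp\text{all left queries},\ \beta\perp\text{all right queries}\}.$$

For $M=\alpha\omega^T+\nu\beta^T\in\mathcal S$, the base queries satisfy

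$$Mq_l=(\omega^Tq_l)\,\alpha\quad(l\text{ right}),\qquad M^Tq_l=(\nu^Tq_l)\,\beta\quad(l\text{ left}).\tag{23}$$

Taking $l=i$ and $l=j$ shows that $M$ determines $(\alpha,\beta)$. Hence $\dim\mathcal S\ge m+d-k$. Moreover, if $M\ne0$, the first nonzero vector in (23) has index $i$ or $j$.

*Step 3: the state determines the component of $A$ in $\mathcal S$.* Let $\Pi$ be the orthogonal projection onto $\mathcal S^\perp$. We claim that any two points of $\Sigma_{ij}$ near the base point satisfy

$$\|A-A'\|\le C\big(\|x-x'\|+\|\mu-\mu'\|+\|\Pi(A-A')\|\big).\tag{24}$$

Otherwise there is a sequence of pairs tending to the base point for which $\epsilon=\|A-A'\|>0$ and the bracket is $o(\epsilon)$. Along a subsequence, $(A-A')/\epsilon\to M\in\mathcal S\setminus\{0\}$. Let $l_0\in\{i,j\}$ be the first index at which (23) is nonzero.

For a right query,

$$\tau_l-\tau_l'=A(q_l-q_l')+(A-A')q_l',$$

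and the transposed identity holds for a left query. Since the queries are locally Lipschitz, induction gives $q_l-q_l'=o(\epsilon)$ for $l\le l_0$ and $\tau_l-\tau_l'=o(\epsilon)$ for $l<l_0$. It also shows that $(\tau_{l_0}-\tau_{l_0}')/\epsilon$ tends to the nonzero vector in (23).

On the other hand, subtract the two copies of the relation in (22) that ends at $l_0$. Since $\mu_{l_0}$ has a nonzero limit, we get $\tau_{l_0}-\tau_{l_0}'=o(\epsilon)$. This contradiction proves (24).

*Step 4: counting dimensions.* By (24), near each point of $\Sigma_{ij}$ the matrix $A$ is a Lipschitz function of $(x,\mu,\Pi A)$. This triple lies in a space of dimension at most

$$N+k+md-(m+d-k).$$

Countably many such neighborhoods cover each $\Sigma_{ij}$, and Lipschitz maps do not increase Hausdorff dimension. Since $\mathcal O$ has dimension $md$, the displayed number is at least $md$. Thus $N\ge d+m-2k$. ∎

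**Corollary 16.** *Let $\min\{n,d\}\ge5$. The least number $N^*$ of neurons in an exact primal four-product network for (21) with $R(w)=\frac12\|w\|^2$ satisfies*

$$d+\min\{n,d\}-8\le N^*\le d+\min\{n,d\}+1.$$

*Proof.* The lower bound is Theorem 15. For $n>d$, the upper bound is attained by (5), by Remark 2. For $n\le d$, use the usual network $\dot w=-\nabla L(w,v)$, $\dot u=v-u$, where $v=P_\Omega(u+g(w))$. ∎

### B. Comparison with existing networks

Table I summarizes the designs discussed in Section I. Theorem 15 explains the trade-offs in the first four rows. An exact primal network for the SVM with only $d$ neurons and locally Lipschitz queries needs at least $\min\{n,d\}/2$ products per evaluation. That is half the number needed to read the entire data matrix.

**Table I.** Networks for $d$ variables and $n$ constraints or samples.

| Network | Neurons | Right-hand side | Exact |
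|---|---|---|---|
| Smooth penalty [2], [3] | $d$ | locally Lipschitz | no |
| Nonsmooth models [4], [5] | $d$ | discontinuous | yes |
| Smoothing [6] | $d$ | time-varying, unbounded slope | in the limit |
| Flows of [7], [8] | $d$ | requires a quadratic program | yes |
| Primal-dual and projection [9]–[13] | at least $n$ | locally Lipschitz | yes |
| Network (5) | $2d+1$ | locally Lipschitz | yes |

## V. Conclusion

An exact and locally Lipschitz network for convex programming does not need one neuron per constraint. The multipliers can be generated from $d+1$ state variables, and a single Lyapunov function shows that the resulting network converges from every initial state with a finite gain. For the primal SVM, no network that accesses the data through a fixed number of matrix-vector products can save more than a constant number of neurons when $n\ge d$.

The results are theoretical, and no claim is made about running time on real data. Under (A1)–(A3) alone, the auxiliary state $z$ is shown to be bounded but not to converge. The exponential rate for (5) is proved only above a problem-dependent gain.

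Two questions remain for future work. The first is whether a globally Lipschitz network like (6), with no adaptive gain, exists for all quadratic programs. The second is whether $O(d)$ neurons suffice for second-order cone and semidefinite constraints, where the polyhedral arguments of Lemmas 1, 4 and 5 no longer apply.
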